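# A Short Proof of the Uniqueness and Algebraic Computability of Double Coupled Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

*Abstract* — Double coupled canonical polyadic decomposition (DC-CPD) is a tensor model for joint blind source separation. Gong, Lin, Cong and De Lathauwer gave deterministic conditions under which such a decomposition is minimal, unique and computable by linear algebra. We give a short, self-contained proof of their theorem. Its main assumption says that a certain matrix product is block symmetric only when the middle factor is diagonal. Uniqueness then follows, without any algorithm, because a diagonal matrix of rank 1 has a single nonzero entry. The same observation reduces the computation to one pair of tensors and one eigenvalue decomposition, after which only linear equations remain. The auxiliary coupled decomposition of the original proof is not needed, and no theorem on tensors is quoted.

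## I. Introduction

Canonical polyadic decomposition (CPD) writes a tensor as a shortest possible sum of rank-1 tensors. It is useful in blind source separation because the terms are often unique, even when there are more sources than sensors. When several datasets are separated jointly, their cross-covariances form a square grid of tensors, in which each row and each column shares a factor matrix. This is the double coupled CPD (DC-CPD) of Gong, Lin, Cong and De Lathauwer [1].

The main result of [1], its *Theorem 2*, gives conditions under which a DC-CPD is unique and can be computed algebraically. It covers cases where none of the individual CPDs is unique, such as five sources and three sensors per dataset. Its proof applies a coupled rank-1 detection mapping to every pair of tensors in every row of the grid, solves a second DC-CPD built from the results, and converts the solution back. The sequel [2] extends the mapping to arbitrary order so as to weaken the assumptions. That extension is not treated here.

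Several earlier ideas enter our argument. Linearizing rank-1 constraints goes back to Cardoso [3] and De Lathauwer [4]. It was developed for coupled CPD in [5] and for general varieties in [6], and the particular equations that we use are those of [1]. Deciding uniqueness from the rank-1 matrices in the span of the slices is due to Jiang and Sidiropoulos [7], whose criterion for a single tensor received a shorter proof in [8]. Reading a factor from the eigenvectors of a quotient of two matrices is the method associated with Jennrich [9] and with Leurgans, Ross and Abel [10]. Recovering a CPD by linear algebra when one factor is known is studied in [11].

Our contribution is a shorter route to the theorem of [1]. It rests on a pairing property, *Lemma 2*(b): rank-1 matrices that lie in the slice spaces of two coupled tensors and have the same column space must come from the same term. This gives uniqueness directly. It also shows that one factor matrix determines all the others through linear equations, with their columns already in matching order. We know of no earlier simplification of the proof in [1].

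Section II formulates the problem. Section III contains the whole proof, the main result being *Theorem 1*. Section IV compares the two proofs and records which assumptions are used. Section V concludes.

*Notation:* The superscripts $T$, $*$, $H$ and $\dagger$ stand for transpose, conjugate, conjugate transpose and pseudo-inverse. A matrix $A$ has columns $a_r$, entries $a_{i,r}$ and column space $\operatorname{range}(A)$. We write $\circ$ for the outer product, $\otimes$ for the Kronecker product, and $A\odot B\triangleq[a_1\otimes b_1,\dots,a_R\otimes b_R]$. For nonzero vectors, $x\sim y$ means that $x$ is a multiple of $y$. For nonzero $x,x',y,y'\in\mathbb C^N$, the relation $x\otimes y\sim x'\otimes y'$ is equivalent to $x\sim x'$ and $y\sim y'$.

## II. Problem Formulation

### A. DC-CPD

Let $M\ge2$. We are given tensors $\mathcal T^{(m,n)}\in\mathbb C^{N\times N\times K}$ of the form

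$$\mathcal T^{(m,n)}=\sum_{r=1}^R a_r^{(m)}\circ a_r^{(n)*}\circ c_r^{(m,n)},\qquad 1\le m,n\le M, \tag{1}$$

with unknown factor matrices $A^{(m)}\in\mathbb C^{N\times R}$ and $C^{(m,n)}\in\mathbb C^{K\times R}$. Being factors of rank-1 tensors, the vectors $a_r^{(m)}$ are nonzero. We allow $R>N$.

The $r$th summands of all $M^2$ tensors make up one *double coupled rank-1 term*. Decomposition (1) is a *DC-CPD* if no decomposition of this form has fewer terms. It is *unique* if every decomposition with $R$ terms consists of the same terms, in some order. As in [1], an algorithm is *algebraic* if it uses nothing beyond arithmetic, linear equations, singular value decompositions and (generalized) eigenvalue decompositions.

### B. Matrix form

Let $T^{(m,n)}\in\mathbb C^{N^2\times K}$ hold entry $(i,j,k)$ of $\mathcal T^{(m,n)}$ in row $(i-1)N+j$ and column $k$. Then (1) reads

$$T^{(m,n)}=U^{(m,n)}C^{(m,n)T},\qquad U^{(m,n)}\triangleq A^{(m)}\odot A^{(n)*}. \tag{2}$$

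The columns of $U^{(m,n)}$ are $u_r^{(m,n)}=a_r^{(m)}\otimes a_r^{(n)*}$.

## III. Uniqueness and Algebraic Algorithm

### A. Basic assumptions

Throughout this section we make the two assumptions of [1, Theorem 2].

**(A1)** Every $C^{(m,n)}$ has full column rank.

**(A2)** For every $m$ and every pair $g<h$, the following $R(R-1)$ vectors are linearly independent:

$$\psi_{t,r}\triangleq\big(a_t^{(m)}\otimes a_r^{(m)}-a_r^{(m)}\otimes a_t^{(m)}\big)\otimes a_t^{(g)*}\otimes a_r^{(h)*},\qquad t\ne r. \tag{3}$$

### B. Block symmetry

*Definition 1:* Partition $W\in\mathbb C^{N^2\times N^2}$ into blocks $W_{i,j}$ of size $N\times N$. We call $W$ *block symmetric* if $W_{i,j}=W_{j,i}$ for all $i,j$.

This is a linear condition on $W$, also known as invariance under partial transposition. It lets us restate (A2).

*Lemma 1:* Let $g\ne h$ and $Z\in\mathbb C^{R\times R}$. Then $W=U^{(m,g)}ZU^{(m,h)T}$ is block symmetric if and only if $Z$ is diagonal.

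*Proof:* Transposing $W$ preserves block symmetry, exchanges $g$ and $h$, and replaces $Z$ by $Z^T$. So we may assume $g<h$. We have

$$W_{i,j}-W_{j,i}=\sum_{t\ne r}z_{t,r}\big(a^{(m)}_{i,t}a^{(m)}_{j,r}-a^{(m)}_{i,r}a^{(m)}_{j,t}\big)\,a_t^{(g)*}a_r^{(h)H}.$$

As $i$ and $j$ vary, the entries of these matrices are the entries of $\sum_{t\ne r}z_{t,r}\psi_{t,r}$. By (A2), this vector is zero exactly when $z_{t,r}=0$ for all $t\neq r$. ∎

Taking $Z$ of rank at most 1 gives the next lemma.

*Lemma 2:*

(a) For all $m,n$, the columns of $U^{(m,n)}$ form a basis of $\operatorname{range}(T^{(m,n)})$.

(b) Let $n\ge2$, and let $x,y,z\in\mathbb C^N$ be nonzero vectors with $x\otimes y\in\operatorname{range}(T^{(1,1)})$ and $x\otimes z\in\operatorname{range}(T^{(1,n)})$. Then there is an index $r$ such that

$$x\otimes y\sim u_r^{(1,1)}\quad\text{and}\quad x\otimes z\sim u_r^{(1,n)}.$$

This index is determined by $x\otimes y$ alone.

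*Proof:* (a) Suppose $U^{(m,n)}\alpha=0$. Take any $h\ne n$ and put $Z=\alpha\,[1,\dots,1]$. Then $U^{(m,n)}ZU^{(m,h)T}=0$, so $Z$ is diagonal by *Lemma 1*. For $R\ge2$ this forces $\alpha=0$. For $R=1$ we have $\alpha=0$ because $u_1^{(m,n)}\ne0$. Thus the columns are independent. They span $\operatorname{range}(T^{(m,n)})$ by (2) and (A1).

(b) Write $x\otimes y=U^{(1,1)}\alpha$ and $x\otimes z=U^{(1,n)}\beta$, with $\alpha,\beta\ne0$. The matrix

$$U^{(1,1)}\,\alpha\beta^T\,U^{(1,n)T}=(xx^T)\otimes(yz^T)$$

has blocks $x_ix_j\,yz^T$, so it is block symmetric. By *Lemma 1*, the rank-1 matrix $\alpha\beta^T$ is diagonal. It therefore has a single nonzero entry, say at $(r,r)$, and both $\alpha$ and $\beta$ vanish outside position $r$. By (a), $x\otimes y$ determines $\alpha$ and hence $r$. ∎

### C. DC-CPD via block symmetry

*Theorem 1 ([1, Theorem 2]):* Let the tensors $\mathcal T^{(m,n)}$ satisfy (1), (A1) and (A2). Then:

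- Decomposition (1) is a DC-CPD, that is, $R$ is minimal.
- It is unique.
- An algebraic algorithm computes it from the tensors.

*Proof:* Step (*i*) proves the first two statements. Steps (*ii*) and (*iii*) prove the third.

(*i*) *Minimality and uniqueness.*

Consider any decomposition of the form (1) with $\tilde R\le R$ terms, and mark its factors with tildes. For each $n$, the space $\operatorname{range}(T^{(1,n)})$ has dimension $R$ by *Lemma 2*(a), and it lies in the span of the $\tilde R$ columns of $\tilde U^{(1,n)}$. Hence $\tilde R=R$, and these columns form a basis of $\operatorname{range}(T^{(1,n)})$.

Fix $k$. For each $n\ge2$, apply *Lemma 2*(b) with $x=\tilde a_k^{(1)}$, $y=\tilde a_k^{(1)*}$ and $z=\tilde a_k^{(n)*}$. The resulting index $r$ depends only on $\tilde u_k^{(1,1)}$, so

$$\tilde a_k^{(n)}\sim a_r^{(n)}\qquad\text{for all } n=1,\dots,M.$$

Different $k$ give different $r$, since the vectors $\tilde u_k^{(1,1)}$ are independent. After renumbering, we thus have $\tilde u_r^{(m,n)}=\mu_r^{(m,n)}u_r^{(m,n)}$ for some scalars $\mu_r^{(m,n)}$. Subtracting the two decompositions of $T^{(m,n)}$ gives

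$$\sum_{r=1}^R u_r^{(m,n)}\big(\mu_r^{(m,n)}\tilde c_r^{(m,n)}-c_r^{(m,n)}\big)^T=0 .$$

By *Lemma 2*(a), every bracket is zero. So the two decompositions have the same terms.

(*ii*) *Compute $A^{(1)}$ from one pair of tensors.*

By *Lemma 2*(a), $R$ is the rank of $T^{(1,1)}$. Let $P$ and $Q$ consist of $R$ independent columns of $T^{(1,1)}$ and $T^{(1,2)}$, respectively. Then $U^{(1,1)}=PG$ and $U^{(1,2)}=QF$ for some invertible $G,F\in\mathbb C^{R\times R}$. Solve the homogeneous linear system

$$PXQ^T\ \text{is block symmetric} \tag{4}$$

for $X\in\mathbb C^{R\times R}$. The substitution $X=GZF^T$ turns $PXQ^T$ into $U^{(1,1)}ZU^{(1,2)T}$. By *Lemma 1*, the solutions are exactly the matrices $GZF^T$ with $Z$ diagonal.

Two generic solutions now reveal $G$. To choose them deterministically, take any basis $X_1,\dots,X_R$ of the solutions and put

$$X(s)\triangleq\sum_{k=1}^R s^{k-1}X_k=G\operatorname{diag}\big(p_1(s),\dots,p_R(s)\big)F^T. \tag{5}$$

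The $p_r$ are polynomials of degree less than $R$. They are linearly independent, because the matrices $G^{-1}X_kF^{-T}$ form a basis of the diagonal matrices. Together they have fewer than $R^2$ roots, so $X(s_0)$ is invertible for some $s_0\in\{1,\dots,R^2\}$. Then

$$L(s)\triangleq X(s)X(s_0)^{-1}=G\operatorname{diag}\left(\frac{p_1(s)}{p_1(s_0)},\dots,\frac{p_R(s)}{p_R(s_0)}\right)G^{-1}. \tag{6}$$

Any two diagonal entries in (6) are different polynomials, so they agree at fewer than $R$ points. Hence $L(s_1)$ has $R$ distinct eigenvalues for some $s_1\in\{1,\dots,R^3\}$. We find $s_0$ and $s_1$ by trying these integers in turn.

Up to order and scale, the eigenvectors of $L(s_1)$ are the columns of $G$. We number the terms of (1) in the order of the computed eigenvectors $v_1,\dots,v_R$, so that $Pv_r\sim a_r^{(1)}\otimes a_r^{(1)*}$. Reshaped row by row, $Pv_r$ is a nonzero multiple of $a_r^{(1)}a_r^{(1)H}$. Any nonzero column of this matrix is a vector $\hat a_r^{(1)}\sim a_r^{(1)}$.

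(*iii*) *Compute the other factors from linear equations.*

For each $r$ and each $n\ge2$, solve

$$\big(I-T^{(1,n)}T^{(1,n)\dagger}\big)\big(\hat a_r^{(1)}\otimes z\big)=0 \tag{7}$$

for $z\in\mathbb C^N$. This says that $\hat a_r^{(1)}\otimes z\in\operatorname{range}(T^{(1,n)})$, so $a_r^{(n)*}$ is a solution. By *Lemma 2*(b) with $x=\hat a_r^{(1)}$ and $y=a_r^{(1)*}$, every nonzero solution is a multiple of it. Take one and set $\hat a_r^{(n)}=z^*$.

The matrix $\hat A^{(m)}\odot\hat A^{(n)*}$ now equals $U^{(m,n)}$ up to nonzero column scalings, so it has full column rank. By (2),

$$\hat C^{(m,n)T}=\big(\hat A^{(m)}\odot\hat A^{(n)*}\big)^\dagger\,T^{(m,n)} \tag{8}$$

gives $C^{(m,n)}$ with the reciprocal scalings. The computed factors therefore yield exactly the terms of (1). ∎

Table I lists the steps of the algorithm.

TABLE I
ALGEBRAIC DC-CPD VIA BLOCK SYMMETRY

| **Input:** Tensors $\mathcal T^{(m,n)}$ satisfying (1), (A1) and (A2). |
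|---|
| **1:** Select column bases $P$ of $T^{(1,1)}$ and $Q$ of $T^{(1,2)}$, and solve (4). |
| **2:** Find $s_0$ and $s_1$, and compute the eigenvectors $v_r$ of $L(s_1)$ in (6). Read $\hat a_r^{(1)}$ from $Pv_r$. |
| **3:** Obtain $\hat A^{(2)},\dots,\hat A^{(M)}$ from (7), and all $\hat C^{(m,n)}$ from (8). |
| **Output:** The factor matrices of (1), up to scaling and one common permutation. |

## IV. Discussion

### A. Present proof vs. original proof

The two proofs share their linearization. The equations in (4) are those of the coupled rank-1 detection mapping for one pair of tensors, and the description of their solutions corresponds to [1, Theorem 3] for that pair. The proofs differ in how the rest is obtained. In [1], every pair in every row is processed, and all three conclusions are drawn from the resulting auxiliary DC-CPD. Here *Lemma 2*(b) replaces that construction, both for uniqueness and for computation. Table II shows what is saved.

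TABLE II
INGREDIENTS OF THE TWO PROOFS

| | Proof in [1] | Present proof |
|---|---|---|
| Conjugate symmetry of the data | Assumed, or created by concatenation | Not used |
| Minimality and uniqueness | Through the complete algorithm | Directly from *Lemma 2* |
| Linear systems in $R^2$ unknowns | $M^2(M-1)/2$ | One |
| Description of their solutions | Matrix factorization, dimension count and dual bases | The substitution $X=GZF^T$ |
| Auxiliary problem | DC-CPD of $M^2(M-1)/2$ tensors | Eigenvectors of one $R\times R$ matrix |
| Remaining factors | Rank-1 approximations, inversions, and $R$ eigenproblems of size $NM$ | Linear equations (7), (8) |
| Tensor results quoted | CPD by generalized eigenvalues; CPD with a known factor | None |

### B. Relaxed conditions

The proof uses less than the theorem assumes.

*Corollary 1:* Suppose that every $U^{(m,n)}$ has full column rank. Then *Theorem 1* remains true if (A1) is required only for $m=1$, and (A2) only for the $M-1$ triples $(m,g,h)=(1,1,h)$, $h\ge 2$.

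*Proof:* These assumptions give *Lemma 1* for the triples $(1,1,h)$, *Lemma 2*(a) for $m=1$, and hence *Lemma 2*(b). Beyond these facts, steps (*i*)–(*iii*) use only the independence of the columns of each $U^{(m,n)}$. ∎

In particular, the matrices $C^{(m,n)}$ with $m\ge2$ may be rank deficient. The argument also applies when $A^{(m)}$ has $N_m$ rows: the matrix $W$ in *Lemma 1* is then an $N_m\times N_m$ array of blocks of size $N_g\times N_h$.

### C. Computational aspects

The search for $s_1$ needs no eigenvalue computation. Since $L(s)$ is diagonalizable, its eigenvalues are distinct exactly when $I,L(s),\dots,L(s)^{R-1}$ are linearly independent. The algorithm thus consists of rational operations and a single eigenvalue decomposition.

Rational operations alone cannot suffice. Let $M=N=K=R=2$, and let every factor matrix have the columns $[1,\sqrt2]^T$ and $[1,-\sqrt2]^T$. Then (A1) and (A2) hold and the tensors have integer entries, but the ratios $\pm\sqrt2$ must be recovered.

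All our statements concern exact data. With noise, the additional pairs processed in [1] may improve accuracy, and we make no claim about that setting.

## V. Conclusion

We have proved the main theorem of [1] in full by elementary linear algebra. Its independence assumption identifies block symmetry with diagonality. Applied to rank-1 matrices, this gives minimality, uniqueness and the linear recovery of all factors from the first one. Applied to arbitrary matrices, for a single pair of tensors, it gives the first factor through one eigenvalue decomposition.
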